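# The cost of parallel tempering on an optimal path

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) passes states between a tractable reference and an intractable target along a path of intermediate distributions. Optimizing the path can speed up this exchange dramatically. We determine what the best path achieves when random-walk Metropolis exploration on $\mathbb R^d$ is included in the cost. For an isotropic Gaussian reference and an arbitrary target density, the least work per round trip over all paths, numbers of chains, step sizes and swap rules lies between $cD^2$ and $C(D+d)^2$. Here $D$ is a quantile version of the Kullback–Leibler divergence from the target to a Student-$t$ envelope of the reference. The constants are universal, so this determines the optimal cost whenever $D\ge d$. No smoothness, log-concavity or local mixing is assumed. For well-separated, well-conditioned log-concave distributions, we further show that an explicit spline with one interior knot is optimal among all paths, up to a constant factor.

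## 1 Introduction

Markov chain Monte Carlo algorithms that move locally can take a very long time to cross between distant regions of a target density $\pi_1$. Parallel tempering (Geyer, 1991) addresses this by running chains along a path from a reference $\pi_0$ to $\pi_1$ and letting them exchange states. Its efficiency is commonly measured by how often states make round trips between the two ends.

Syed et al. (2021) proposed optimizing the path itself. For two Gaussians $z$ standard deviations apart, they showed that a nonlinear path improves the round trip rate from order $1/z$ to at least order $1/\log z$. They also introduced a family of spline paths. In their experiments, one interior knot gave most of the gain, and even optimized paths deteriorated with the dimension. This leaves open how much the best path can gain, and whether splines come close to it.

Their analysis assumes *efficient local exploration*, meaning that each chain decorrelates between swaps. That assumption cannot settle the question. Under it, the path $(1-t)\pi_0+t\pi_1$ has a bounded communication barrier for every problem, because the whole difficulty has been handed to the local sampler.

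In this work we drop the assumption and count the local steps. Our main result is that, for a Gaussian reference and every sufficiently distant target,
$$\text{least work per round trip}\ \asymp\ D^2 .$$
Here $D$ is a lower quantile of $\log(\pi_1/q)$ under $\pi_1$, and $q$ is the Student-$t$ density with $d$ degrees of freedom and the location and scale of the reference. Given $D$, the number, shape and arrangement of the modes of the target do not matter.

The lower bound holds for every swap rule, reversible or not. The upper bound is an existence result, attained with three chains. For well-conditioned log-concave distributions, we attain the same order with a spline path and ordinary random-walk Metropolis.

**Literature review.** Optimal paths under exact sampling of the intermediate distributions were studied by Gelman and Meng (1998) and Chehab et al. (2023). Guarantees that account for local moves concern particular paths (Woodard et al., 2009; Ge et al., 2018; Rudzis, 2026). Chehab et al. (2024) and Chen and Liu (2026) prove limitations of the linear path. The closest quantitative result is due to Zhou (2025). It gives a mixing bound of order $d^2\log^2 z$ for simulated tempering with random-walk Metropolis on location mixtures with separation $z$, and shows that its temperature ladder is nearly optimal. Our lower bound applies to all paths, and our upper bound to all targets.

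The intuition that the log-density performs a random walk with unit steps is old. Caracciolo et al. (1994) made it rigorous for a single Metropolis chain. It is also familiar from multicanonical and optimized ensembles (Berg and Neuhaus, 1992; Hesselbo and Stinchcombe, 1995; Trebst et al., 2004). Our lower bound combines this intuition with the forward–backward martingale method of Lyons and Zheng (1988). Our upper bound uses partial balayage. The idea of using balayage to obtain dimension-free estimates comes from Ouyang et al. (2026).

## 2 Background

We identify a density $p$ on $\mathbb R^d$ with its measure and write $p(f)=\int fp$. The letters $c,C$ denote positive universal constants. We write $|S|$ for Lebesgue measure, $B_R$ for the centred ball of radius $R$, and $G_s(x,\cdot)=\mathcal N(x,sI)$.

A *scheme* consists of densities $p_0=\pi_0,p_1,\dots,p_N=\pi_1$ and a Markov chain $(X^0,\dots,X^N)$ preserving their product. Every discretized annealing path gives such a sequence. Conversely, joining consecutive $p_n$ by mixtures gives a path. Each *scan* of the chain is a local exploration move followed by a communication move.

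**Local exploration.** We replace $X^0$ by an independent draw from $\pi_0$. For $n\ge1$ we update $X^n$ by $k_n\ge0$ steps of a random-walk kernel $K_n$ for $p_n$.

**Definition 1.** Let $p\geq 0$ be integrable. A *random-walk kernel* for $p$ is a Markov kernel $K$ that is reversible and positive semidefinite on $L^2(p)$ and satisfies
$$K(x,S\setminus\{x\})\le\int G_s(x,S)\,\omega_x(\mathrm ds)$$
for some probability kernel $\omega_x$ on $(0,\infty)$. Its Dirichlet form is
$$\mathcal E_{p,K}(f)=\tfrac12\iint (f(y)-f(x))^2p(x)K(x,\mathrm dy)\,\mathrm dx.$$

Random-walk Metropolis (RWM) qualifies when its proposal is $G_s$ or any mixture of the $G_s$. Positivity follows from that of $G_s$ and the identity $p(x)\wedge p(y)=\int_0^\infty 1_{p(x)>a}1_{p(y)>a}\,\mathrm da$ (Baxendale, 2005).

The step size may also depend on the state. In particular, if $K_i$ is a random-walk kernel for $p_i$ and $p=\sum_ip_i$ is integrable, then
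$$K=\sum_i\frac{p_i}{p}K_i\ \text{ is a random-walk kernel for }p,\qquad \mathcal E_{p,K}=\sum_i\mathcal E_{p_i,K_i}.\tag{1}$$
The same holds with integrals in place of sums.

**Communication.** We permute the components at random. The law of the permutation may depend on the current states and on the parity of the scan, provided the product law is preserved. The main example is non-reversible PT, or NRPT (Okabe et al., 2001; Syed et al., 2022). It alternates between even and odd $n$, swapping components $n$ and $n+1$ with probability
$$\alpha_n=1\wedge\frac{p_n(X^{n+1})\,p_{n+1}(X^n)}{p_n(X^n)\,p_{n+1}(X^{n+1})}.$$

**Round trips.** A *replica* is a component followed through the permutations. After each scan, give the replica at level $0$ the label $0$ and the replica at level $N$ the label $1$. We run the scheme in stationarity from time $-\infty$. A replica that has never visited either end has label $0$.

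The *round trip rate* $\tau$ is the expected number of label changes $0\to1$ per scan, averaged over the two parities. By stationarity, it is also the rate of changes $1\to0$. The work per scan is $W=N+k$, where $k=\sum_nk_n$. The *cost* of the scheme is $W/\tau$, and we study
$$\mathcal C^\star(\pi_0,\pi_1)=\inf_{\text{schemes}}W/\tau .$$

**Results used.** We rely on four published results.

* **(R1)** $\|\sup_sG_s|f|\|_2\le C\|f\|_2$ (Stein, 1970).
* **(R2)** For compactly supported $u\in W^{2,3}$, $\|\,|\nabla^2u|_{\rm HS}\|_3\le C\|\Delta u\|_3$. This follows by applying the dimension-free bound for the vector Riesz transform twice (Stein, 1983).
* **(R3)** If $p\propto e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$, then RWM with proposal $G_{1/(\kappa\alpha d)}$ has spectral gap at least $c/(\kappa d)$ (Andrieu et al., 2024, Theorem 1).
* **(R4)** Let $\nu\ge0$ be bounded with compact support, and let $\lambda>0$. There is a unique compactly supported $u\ge0$ with bounded Laplacian such that $\nu+\Delta u\le\lambda$, with equality a.e. on $\{u>0\}$ (Gustafsson and Sakai, 1994). The *partial balayage* $\mathrm{Bal}_\lambda\nu=\nu+\Delta u$ is nonnegative and has the same mass as $\nu$.

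A compactly supported $u$ with bounded Laplacian lies in $W^{2,r}$ for all $1<r<\infty$. Hence $u\in C^1$, and $\Delta u=0$ a.e. on $\{u=0\}$.

## 3 Optimal annealing paths

### 3.1 Assumptions

Let
$$q_{\mu,\sigma}(x)\propto\Big(1+\frac{|x-\mu|^2}{d\sigma^2}\Big)^{-d}$$
be the Student-$t$ density with $d$ degrees of freedom. Our only assumption concerns the reference: for some $q=q_{\mu,\sigma}$ and $A\ge0$,
$$\pi_0\le e^Aq.\tag{2}$$
The target is an arbitrary density. Define
$$D=\inf\big\{r\ge1:\ \pi_1\big(\log(\pi_1/q)\le r\big)\ge r^{-2}\big\}.$$

Under $\pi_1$, the variable $\log(\pi_1/q)$ has mean $\mathrm{KL}(\pi_1\|q)$, and its negative part has mean at most $1$. Markov's inequality therefore gives $D\le2\,\mathrm{KL}(\pi_1\|q)+2$. The two quantities have the same order when the divergence is large and the lower tail of $\log(\pi_1/q)$ is light.

For two location–scale pairs, put
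$$\bar\sigma^2=\sigma_0^2+\sigma_1^2+\frac{|\mu_1-\mu_0|^2}{d},\qquad \rho=\log\frac{\bar\sigma^2}{\sigma_0\sigma_1}\ \ge\log2.\tag{3}$$
Up to an additive $\log2$, $\rho$ is the hyperbolic distance between the points $(\mu_i/\sqrt d,\sigma_i)$ of the upper half-space.

**Lemma 1.** *Let $q=q_{\mu,\sigma}$ and $b=\sigma\sqrt d$.*

*(a) $\frac12\le q(\mu)|B_b|\le2^d$, and $q(|x-\mu|>R)\le(2b/R)^d$.*

*(b) $\mathcal N(\mu,\sigma^2I)\le2q$.*

*(c) $\int q_{\mu_0,\sigma_0}\wedge q_{\mu_1,\sigma_1}\le2(8e^{-\rho/2})^d$.*

Thus an isotropic Gaussian reference satisfies (2) with $A=\log2$ in every dimension.

### 3.2 Communication cost analysis

**Theorem 1.** *For every dimension $d$, every reference satisfying (2), and every target density,*
$$c\,(D-8A)_+^2\ \le\ \mathcal C^\star(\pi_0,\pi_1)\ \le\ C\,(D+A+d)^2 .$$
*The upper bound is attained by NRPT with three chains. In particular, $\mathcal C^\star\asymp D^2$ whenever $D\ge d+16A$.*

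Since $\mathcal C^\star\ge1$, the lower bound for an isotropic Gaussian reference is simply $cD^2$.

The lower bound has two ingredients. The first shows that a function which changes slowly under local moves limits the round trip rate, whatever the swap rule. Write $\mathcal E(f)=\sum_nk_n\mathcal E_{p_n,K_n}(f)$.

**Lemma 2.** *For every scheme, bounded measurable $f$, and $a<a'$,*
$$\tau\le\frac{32\,\mathcal E(f)}{(a'-a)^2}+\pi_0(f>a)+\pi_1(f<a').$$

The second provides such a function for every scheme. Let
$$\bar p=\frac13\Big(\pi_0+\pi_1+\frac1k\sum_nk_np_n\Big),$$
where the last term in parentheses is replaced by $\pi_1$ if $k=0$.

**Lemma 3.** *For every scheme and every $q=q_{\mu,\sigma}$, any truncation $f$ of $\log(\bar p/q)$ to a bounded interval satisfies $\mathcal E(f)\le Ck$.*

### 3.3 Constructing an optimal path

For the upper bound, we measure the random-walk effort needed to turn one density into another.

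**Definition 2.** The *length* $\ell(g)$ of $g\in L^1(\mathbb R^d)$ is the infimum of all $L$ with the following property. There exist $p\ge0$ with $\int p\le L$ and a random-walk kernel $K$ for $p$ such that
$$\Big|\int gf\Big|\le L+\mathcal E_{p,K}(f)\quad\text{for all bounded measurable }f.$$
We call $(p,K)$ a *witness*.

By (1), witnesses can be added and integrated. Hence $\ell$ is a seminorm, possibly infinite, and convolution with a probability measure does not increase it.

We flatten a density by repeated partial balayage, halving its height each time. The next lemma is the key estimate. It shows that each halving has bounded length, in any dimension and however irregular the density.

**Lemma 4.** *If $u\ge0$ has compact support and $|\Delta u|\le\lambda$, then $\ell(\Delta u)\le C\lambda\,|\{u>0\}|$.*

Its witness runs RWM on layers between level sets of $u$, with proposal variance matched to the value of $u$ there. Summing over the halvings leads to an entropy bound.

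**Lemma 5.** *If a probability density $p$ is supported in $B_R$ and $p\le e^H/|B_R|$, then*
$$\ell\big(p-\mathcal N(0,R^2I/d)\big)\le C(H+d).$$

The middle chain in Theorem 1 targets a mixture of $\pi_0$, $\pi_1$ and the witnesses supplied by this lemma.

## 4 Spline annealing paths

The construction above requires detailed knowledge of the target. The spline paths of Syed et al. (2021) require only its unnormalized density. They have the form $\pi_t\propto\pi_0^{\eta_0(t)}\pi_1^{\eta_1(t)}$, where $\eta$ is piecewise linear from $(1,0)$ to $(0,1)$. For well-conditioned problems, one interior knot suffices for optimality.

**Theorem 2.** *For $i=0,1$, let $\pi_i\propto e^{-V_i}$, where $V_i\in C^2$ has minimizer $\mu_i$ and $\sigma_i^{-2}I\preceq\nabla^2V_i\preceq\kappa\sigma_i^{-2}I$. Define $\bar\sigma$ and $\rho$ by (3).*

*(a) On the spline with knots*
$$(1,0),\qquad(\sigma_0^2/\bar\sigma^2,\ \sigma_1^2/\bar\sigma^2),\qquad(0,1),$$
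*NRPT with a suitable schedule has cost at most $C\kappa^5d^2\rho^2$. It uses $O(\kappa^2\sqrt d\,\rho)$ chains, each taking $O(\kappa d)$ RWM steps per scan with a fixed step size.*

*(b) If $\rho\ge C(1+\log\kappa)$, then every scheme has cost at least $c\,d^2\rho^2$.*

## 5 Examples

**Irregular targets.** Let $\pi_0=\mathcal N(0,I)$. Let $\pi_1$ be uniform on any measurable subset of $B_{\sqrt d}$ of relative volume $e^{-H}$. Lemma 1(a) gives $D=H+O(d)$. Hence $\mathcal C^\star\asymp H^2$ for $H\ge Cd$, whether the set is a ball, a thin slab or a union of many tiny pieces.

**Gaussians.** The logarithmic dependence on separation found by Syed et al. (2021) survives when local steps are counted, and no path can remove it.

**Proposition 1.** *Let $\pi_i=\mathcal N(\mu_i,\sigma^2I)$ and $z=|\mu_1-\mu_0|/\sigma$.*

1. *Every scheme on the linear path $\pi_t\propto\pi_0^{1-t}\pi_1^t$ has cost at least $cz^2$.*
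2. *If $z\ge C\sqrt d$, then $\mathcal C^\star\asymp d^2\log^2(z/\sqrt d)$.*
3. *In the high-dimensional benchmark of Syed et al. (2021), where $\mu_1=-\mu_0=(1,\dots,1)$ and $\sigma=0.1$, we have $\mathcal C^\star\asymp d^2$.*

**Two modes.** The same obstruction limits the accuracy of estimates, even if the location and scale of the reference are optimized too. Let $X_j^N$ be the state of the target chain after scan $j$.

**Proposition 2.** *Let $\pi_1=\frac12\mathcal N(\frac z2e_1,I)+\frac12\mathcal N(-\frac z2e_1,I)$ with $z\ge C\sqrt d$, and let $\psi(x)=\operatorname{sign}x_1$. For every isotropic Gaussian reference and every scheme,*
$$W\cdot\liminf_{T\to\infty}\frac1T\operatorname{Var}\Big(\sum_{j=1}^T\psi(X^N_j)\Big)\ge c\,d^2\log^2(z/\sqrt d).$$

## 6 Discussion

For random-walk exploration and distant targets, we have found the value of the path optimization problem up to universal constants. For well-conditioned log-concave pairs, spline paths attain it.

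The results have three limits. The general optimal scheme is built from the target, and we give no efficient way to find it. The upper bounds concern round trips, which do not by themselves guarantee mixing. Finally, Theorem 1 leaves a gap when $D\ll d$.

To beat $D^2$ with a given reference, one must change the local moves, for example by using gradients, transport maps or anisotropic proposals. Extra random-walk trials help little, as Pozza and Zanella (2024) found for single chains. Indeed, suppose the inequality in Definition 1 holds only up to a factor $M$, as it does for lazy multiple-try Metropolis with $M$ trials. The tail bounds in Appendix C are then multiplied by $M$, and the lower bound loses only a factor $(1+\log M)^2$.

## A Proof of Lemma 1

(a) Take $\mu=0$. On $B_b$ we have $q\ge2^{-d}q(0)$, so $q(0)|B_b|\le2^d$. Integrating $q(x)\le q(0)(b/|x|)^{2d}$ gives
$$q(|x|>R)\le q(0)|B_b|(b/R)^d.$$
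This proves the tail bound. Taking $R=b$ also gives $1\le2q(0)|B_b|$.

(b) The ratio of the two densities is largest at $|x-\mu|=b$, where it equals $(2d/e)^{d/2}\Gamma(d/2)/\Gamma(d)$. By Stirling's bounds this is at most $\sqrt2\,e^{1/(6d)}<2$.

(c) By symmetry, assume $\sigma_0\le\sigma_1$. Put $b_i=\sigma_i\sqrt d$, $\bar b=\bar\sigma\sqrt d$ and $R=\frac{\bar b}4\sqrt{b_0/b_1}$. By (a), the $q_{\mu_0,\sigma_0}$-mass outside $\mu_0+B_R$ is at most $(8e^{-\rho/2})^d$. Inside this ball,
$$b_1^2+|x-\mu_1|^2\ge\big(\bar b/\sqrt2-\bar b/4\big)^2\ge\bar b^2/5.$$
By (a) again, the $q_{\mu_1,\sigma_1}$-mass of the ball is at most $(10Rb_1/\bar b^2)^d=(\frac52e^{-\rho/2})^d$. Adding the two bounds proves the claim. ∎

## B Proof of Lemma 2

Perform the local steps of each scan one at a time. The configuration has the product law after every step. For a step $X\to Y$ with kernel $K=K_n$, put $g=(I+K)^{-1}f$ and write
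$$f(Y)-f(X)=\xi+\xi^*,\qquad\xi=g(Y)-Kg(X),\qquad\xi^*=Kg(Y)-g(X).\tag{4}$$
The variable $\xi$ has mean zero given everything before the step. By reversibility and the Markov property, $\xi^*$ has mean zero given the configuration after the step and everything later. Since $K$ is positive semidefinite,
$$\mathbb E\xi^2=\mathbb E\xi^{*2}=\langle f,(I-K)(I+K)^{-1}f\rangle_{p_n}\le\mathcal E_{p_n,K_n}(f).$$

Consider $T$ scans, with $T$ even. If we index the replicas by their initial levels, the sums of $\xi$ along each replica form a martingale. If we index them by their final levels, the sums of $\xi^*$ form a martingale in reversed time. In each direction, the terminal variances add up to at most $T\mathcal E(f)$.

For a martingale with terminal variance $v$, the largest number of disjoint time intervals with increment at least $\lambda$ has expectation at most $4v/\lambda^2$. To see this, stop the martingale each time it has moved by at least $\lambda/2$ since the previous stop. Every such interval contains a stop, and orthogonality of increments bounds the expected number of stops by $4v/\lambda^2$.

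Apart from at most one exception per replica, each label change $0\to1$ ends a *passage* that began within the $T$ scans, at that replica's latest draw from $\pi_0$. The passages of one replica are disjoint in time. Each scan starts at most one passage and ends at most one. Hence the expected number of passages that start with $f>a$ or end with $f<a'$ is at most
$$T\pi_0(f>a)+T\pi_1(f<a').$$

During any other passage, $f$ increases along the replica by at least $a'-a$. Permutations do not change a replica's state. By (4), one of the two sums therefore increases by at least $(a'-a)/2$. The expected number of these passages is at most $32T\mathcal E(f)/(a'-a)^2$. Divide by $T$ and let $T\to\infty$. ∎

## C Proof of Lemma 3

Assume $k>0$ and $\mu=0$. Let $J$ be the restriction of $\frac1{3k}\sum_nk_np_n(x)K_n(x,\mathrm dy)\,\mathrm dx$ to $\{x\ne y\}$. This measure is symmetric and has mass at most one. For any measurable family of sets $S_x$,
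$$J(y\in S_x)\le\int\bar p(x)\sup_sG_s(x,S_x)\,\mathrm dx.\tag{5}$$

Let $E_j=\{\bar p>e^j\}$ for $j\in\mathbb Z$, so that $\sum_je^j|E_j|\le C$. For an integer $i\ge0$, we use (5), (R1) and Cauchy–Schwarz to obtain
$$\begin{aligned}
J\big(\bar p(y)>e^i\bar p(x)\big)&\le\sum_je^{j+1}\int_{E_j}\sup_sG_s1_{E_{j+i}}\\
&\le Ce^{-i/2}\sum_j\big(e^j|E_j|\big)^{1/2}\big(e^{j+i}|E_{j+i}|\big)^{1/2}\le Ce^{-i/2}.
\end{aligned}$$

Next, $q(y)>e^iq(x)$ implies $|y|\le a|x|$, where $a=e^{-i/(2d)}$. For $\lambda\ge0$, Chernoff's bound gives
$$G_s(x,B_{a|x|})\le(1+2\lambda s)^{-d/2}\exp\Big(\lambda a^2|x|^2-\frac{\lambda|x|^2}{1+2\lambda s}\Big).$$
Choosing $1+2\lambda s=a^{-2}$ makes the right side equal to $a^d$. By (5),
$$J\big(q(y)>e^iq(x)\big)\le e^{-i/2}.$$

Since $J$ is symmetric, the increments of $\log\bar p$ and of $\log q$ have exponential tails in both directions. Their second moments under $J$ are therefore at most $C$. Truncation only reduces increments, so
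$$\mathcal E(f)=\frac{3k}2\int(f(y)-f(x))^2\,\mathrm dJ\le Ck.\qquad∎$$

## D Proof of Lemma 4

By homogeneity, take $\lambda=1$. Let $\Omega=\{u>0\}$, and define $h=1+|\nabla u|^2/u$ on $\Omega$.

**Step 1: a dimension-free bound on $h$.** We integrate by parts in the manner of Lions and Villani (1995). With $h_\varepsilon=|\nabla u|^2/(u+\varepsilon)$,
$$\int h_\varepsilon^3=\frac12\int\frac{\operatorname{div}(|\nabla u|^4\nabla u)}{(u+\varepsilon)^2}\le\frac12\int h_\varepsilon^2\big(|\Delta u|+4|\nabla^2u|_{\rm HS}\big).$$
Hölder's inequality and (R2) give $\|h_\varepsilon\|_3\le C\|\Delta u\|_3\le C|\Omega|^{1/3}$. Letting $\varepsilon\downarrow0$,
$$\int_\Omega h^3\le C|\Omega|.\tag{6}$$

**Step 2: a probabilistic representation of $\Delta u$.** Start a Brownian motion $Z$ with generator $\Delta$ at $x\in\Omega$. Kill it at rate $\theta=72h/u$, and let $\zeta$ be the killing time. For $a=\pm8$,
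$$\Delta(u^a)=u^{a-1}\Big(a\Delta u+a(a-1)\frac{|\nabla u|^2}u\Big)\le\theta u^a\quad\text{on }\Omega.$$
Apply Itô's formula for Sobolev functions (Krylov, 1980, §2.10) to $u^8$ and $u^{-8}$. Optional stopping gives
$$\mathbb P_x\big(u(Z_s)/u(x)\text{ leaves }(2^{-l},2^l)\text{ by time }\zeta\big)\le2\cdot2^{-8l}.\tag{7}$$
Since also $\theta\ge72/\max u$, the motion is almost surely killed inside $\Omega$.

The law of $Z_\zeta$ is thus a Markov kernel $P(x,\mathrm dy)=\mathsf G(x,y)\theta(y)\,\mathrm dy$, where $\mathsf G$ is the symmetric Green function of the killed motion on $\Omega$. Put
$$w=\theta u-\Delta u=72h-\Delta u,\qquad\text{so that}\quad71h\le w\le73h.$$
Dynkin's formula on $\{u>\varepsilon\}$, followed by $\varepsilon\downarrow0$, gives $u=\mathsf Gw$. By symmetry of $\mathsf G$, the measure $wP$ has density $\theta u=72h$. Hence $wP-w=\Delta u$, and
$$\Big|\int f\,\Delta u\Big|\le\iint w(x)\,|f(y)-f(x)|\,P(x,\mathrm dy)\,\mathrm dx,\qquad hP\le2h.\tag{8}$$

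**Step 3: comparison with RWM.** Write $P=\sum_{l\ge1}P_l$, according to the least $l\geq1$ for which the event in (7) does not occur. Then $P_l(x,\Omega)\le C2^{-8l}$. For $j\in\mathbb Z$, define
$$\Omega_j=\{2^{j-1}<u\le2^j\},\qquad S_{jl}=\{2^{j-l-1}<u<2^{j+l}\},\qquad\beta=72\cdot2^{-j-l}.$$
A path from $x\in\Omega_j$ that contributes to $P_l$ stays in $S_{jl}$. On this set, $\beta\le\theta\le2\cdot4^l\beta h$. Introduce the Gaussian scale mixture $Q_{jl}=\int_0^\infty\beta e^{-\beta s}G_{2s}\,\mathrm ds$. For $x\in\Omega_j$, we then have
$$P_l(x,\mathrm dy)=\varphi(x,y)\,Q_{jl}(x,\mathrm dy),\qquad0\le\varphi(x,y)\le2\cdot4^l\,h(y)1_{S_{jl}}(y).$$

In (8), use the inequality
$$w(x)\varphi\,|f(y)-f(x)|\le2^{-l-1}(f(y)-f(x))^2+2^{l-1}w(x)^2\varphi^2,$$
and integrate against $Q_{jl}(x,\mathrm dy)\,\mathrm dx$ over $\Omega_j\times S_{jl}$.

The first term contributes at most the Dirichlet form of RWM with proposal $Q_{jl}$ for the density $2^{-l}1_{S_{jl}}$. Add these pairs over $j$ and $l$, using (1), to obtain $(p,K)$. For fixed $l$, each point of $\Omega$ lies in at most $2l+1$ of the sets $S_{jl}$. Therefore
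$$\int p\le\sum_l2^{-l}(2l+1)|\Omega|\le C|\Omega|.$$

The second term, summed over $j$, contributes at most $C8^l\iint h(x)^2h(y)P_l(x,\mathrm dy)\,\mathrm dx$. By Cauchy–Schwarz and the bound $hP\le2h$, this is at most
$$C8^l\Big(\int h(x)^3P_l(x,\Omega)\,\mathrm dx\Big)^{1/2}\Big(\iint h(x)h(y)^2P(x,\mathrm dy)\,\mathrm dx\Big)^{1/2}\le C2^{-l}\int_\Omega h^3.$$
Summing over $l$ and using (6) gives $|\int f\,\Delta u|\le C|\Omega|+\mathcal E_{p,K}(f)$. ∎

## E Proof of Lemma 5

We first record a standard consequence of uniqueness in (R4). Suppose $v\ge0$ has compact support and bounded Laplacian, and $\nu'=\nu+\Delta v\ge0$. Then
$$\nu'\ge\lambda\ \text{ a.e. on }\{v>0\}\quad\Longrightarrow\quad\mathrm{Bal}_\lambda\nu'=\mathrm{Bal}_\lambda\nu.\tag{9}$$
Indeed, write $\mathrm{Bal}_\lambda\nu'=\nu'+\Delta u'$. This density equals $\lambda$ where $u'>0$. Where $u'=0$ and $v>0$, it equals $\nu'\ge\lambda$, and hence again equals $\lambda$. Thus $v+u'$ satisfies (R4) for $\nu$.

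Let $U_r$ be the uniform density on $B_r$, and let $\gamma=\mathcal N(0,R^2I/d)$. We bound the length of each term in
$$p-\gamma=(p-p*U_R)+p*(U_R-\gamma)+(p*\gamma-\gamma).$$

**First term.** Put $\lambda=1/|B_{2R}|$, $\nu=p+U_{2R}$ and $\nu'=p*U_R+U_{2R}$. Both densities have mass $2$ and are bounded by $2^n\lambda$, for an integer $n\le C(H+d)$.

Let $\nu_i=\mathrm{Bal}_{2^i\lambda}\nu$, so that $\nu_n=\nu$. By (9), $\nu_{i-1}=\mathrm{Bal}_{2^{i-1}\lambda}\nu_i$. Hence $\nu_{i-1}-\nu_i=\Delta u_i$, where
$$u_i\geq 0,\qquad|\Delta u_i|\le2^i\lambda,\qquad|\{u_i>0\}|\le\frac2{2^{i-1}\lambda}.$$
Lemma 4 gives $\ell(\nu-\mathrm{Bal}_\lambda\nu)\le Cn$. The same argument applies to $\nu'$.

The radial solution of $\Delta v_0=U_R-\delta_0$ that vanishes outside $B_R$ is nonnegative. Thus $v=p*v_0$ is nonnegative, vanishes outside $B_{2R}$, and satisfies $\nu'=\nu+\Delta v$. By (9), $\nu$ and $\nu'$ have the same balayage at height $\lambda$. Therefore
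$$\ell(p-p*U_R)=\ell(\nu-\nu')\le C(H+d).$$

**Second term.** If $r<r'\le2^{1/d}r$, then $U_{r'}-U_r=\Delta u$ for a radial $u\ge0$ that vanishes outside $B_{r'}$. Lemma 4 gives $\ell(U_{r'}-U_r)\le C$. Hence, for every $r>0$,
$$\ell(U_r-U_R)\le C\big(1+d\,|\log(r/R)|\big).$$
The witnesses are built from explicit radial functions and are measurable in $r$.

The Gaussian $\gamma$ is the mixture of the $U_r$ with $r^2\sim R^2\chi^2_{d+2}/d$, and $\mathbb E|\log(\chi^2_{d+2}/d)|\le C$. Thus $\ell(U_R-\gamma)\le Cd$. Convolution with $p$ preserves this bound.

**Third term.** Let $\gamma_x=\mathcal N(x,R^2I/d)$, and let $\mathcal E_x$ be the Dirichlet form of the RWM kernel in (R3) for $\gamma_x$. For $|x|\le R$, Cauchy–Schwarz and (R3) give
$$\Big|\frac{\mathrm d}{\mathrm da}\gamma_{ax}(f)\Big|\le\sqrt{d\operatorname{Var}_{\gamma_{ax}}f}\le Cd\sqrt{\mathcal E_{ax}(f)}\le Cd\,\big(1+\mathcal E_{ax}(f)\big).$$
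Integrating over $a\in[0,1]$ and $x\sim p$ gives $\ell(p*\gamma-\gamma)\le Cd$. ∎

## F Proof of Theorem 1

**Lower bound.** Since $W/\tau\ge1$, we may assume $D\ge\max(10,8A)$. Put $r=D/2$. Let $f$ be the truncation of $\log(\bar p/q)$ to $[a,a']=[r/2,\ r-\log3]$. This interval has length at least $r/4$.

Since $\bar p\ge\pi_1/3$ and $1\le r<D$, we have $\pi_1(f<a')\le r^{-2}$. By (2) and Markov's inequality,
$$\pi_0(f>a)\le e^Aq\big(\bar p/q>e^{r/2}\big)\le e^{A-r/2}\le e^{-r/4}.$$
Lemmas 2 and 3 now give $\tau\le C(k+1)/D^2\le CW/D^2$.

**Upper bound: the scheme.** Take $\mu=0$. Put $b=\sigma\sqrt d$, $r=2D+A$ and $R=2be^{4r/d}$.

For $i=0,1$, the set $\{\pi_i\le e^rq\}$ has $\pi_i$-mass at least $r^{-2}$. By Lemma 1(a), its part outside $B_R$ has mass at most $e^{-3r}\le r^{-2}/2$. Let $\hat\pi_i$ be $\pi_i$ conditioned on the part inside $B_R$. Then
$$\hat\pi_i\le2r^2\pi_i,\qquad\hat\pi_i\le\frac{2r^2e^{5r}4^d}{|B_R|}.$$

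By Lemma 5, $\hat\pi_1-\hat\pi_0$ has a witness $(p^\circ,K^\circ)$ with $L=C(r+d)$. By adding mass on which the kernel does not move, we may assume $\int p^\circ=L$.

Run NRPT with $N=2$, $k_1=1$, $k_2=0$ and
$$p_1=\tfrac13\big(\pi_0+\pi_1+p^\circ/L\big).$$
Form the kernel $K=K_1$ by (1), using $K^\circ$ on the last component and the identity on the other two. Then $W=3$. Applying Definition 2 to scalar multiples of $f$ and optimizing the scalar gives
$$|\hat\pi_1(f)-\hat\pi_0(f)|\le2\sqrt{L\,\mathcal E_{p^\circ,K^\circ}(f)}\le4L\sqrt{\mathcal E_{p_1,K}(f)}.\tag{10}$$

**Upper bound: the round trip rate.** Consider the conditional probability that the middle replica has label $1$, given $X^1=x$. Call it $f(x)$ just before the swap of levels $0,1$, and $f'(x)$ just before the swap of levels $1,2$. Norms below are in $L^2(p_1)$.

By reversibility, a local step applies $K$ to this function. The first swap either leaves the middle replica alone or replaces it by one with label $0$. Since $X^1\sim p_1$ both before and after, this swap subtracts a function $\delta\ge0$. Likewise, the second swap adds a function $\delta'\ge0$. Over a cycle of two scans, therefore,
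$$f'=K(f-\delta),\qquad f=Kg,\quad g=f'+\delta',\qquad p_1(\delta)=p_1(\delta')=2\tau.$$

All these functions take values in $[0,1]$. The squared norm can increase only at the second swap, and there by at most $2p_1(\delta')=4\tau$. By periodicity, $\|g\|^2-\|Kg\|^2\le4\tau$. Since $0\preceq K\preceq I$, it follows that
$$\mathcal E_{p_1,K}(f)\le4\tau,\qquad\|f-f'\|\le\|Kg-g\|+\|\delta'\|\le4\sqrt\tau.$$

Because $\pi_i/p_1\le3$, the swap with the end $\pi_i$ is accepted with probability at least $\pi_i(X^1)/(3p_1(X^1))$, whatever the state at that end. Hence $\pi_0(f)\le6\tau$ and $\pi_1(1-f')\le6\tau$.

Combine these bounds with (10) and $\hat\pi_i\le2r^2\pi_i\le6r^2p_1$:
$$\begin{aligned}
1&=\hat\pi_1(1-f')+\hat\pi_1(f'-f)+\big(\hat\pi_1(f)-\hat\pi_0(f)\big)+\hat\pi_0(f)\\
&\le24r^2\tau+10r\sqrt\tau+8L\sqrt\tau.
\end{aligned}$$
Thus $\tau\ge c/(r+d)^2$, and the cost is at most $C(D+A+d)^2$. ∎

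## G Proof of Theorem 2

**Lemma 6.** *Suppose that, in NRPT, every $K_n^{k_n}$ has norm at most $\frac12$ on mean-zero functions and every $\mathbb E\alpha_n\ge\frac12$. Then $\tau\ge1/(25N)$.*

*Proof.* At each stage of the two-scan cycle, let $\phi_n$ be the conditional probability that level $n$ has label $1$, given the whole configuration. We track $\sum_n\mathbb E\phi_n^2$.

Swaps do not increase this sum, by Jensen's inequality. Relabelling increases it by at most $2\,\mathbb E(1-\phi_N)$, which totals $4\tau$ per cycle. Local exploration applies a self-adjoint product kernel whose norm on mean-zero functions is at most $\frac12$. It therefore decreases the sum by at least three times the resulting value of $\sum_n\operatorname{Var}\phi_n$. By periodicity, the variances of the $\phi_n$ just before communication, summed over all levels and both scans, are at most $2\tau$.

Just before the swap of levels $n,n+1$, let $c_n^-,c_n^+$ be the means of $\phi_n,\phi_{n+1}$, and let $s_n^-,s_n^+$ be their standard deviations. This swap is attempted once per cycle. By stationarity, the expected net number of labels $1$ that it moves down is $2\tau$. Thus $\mathbb E[\alpha_n(\phi_{n+1}-\phi_n)]=2\tau$, which implies
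$$c_n^+-c_n^-\le4\tau+2(s_n^-+s_n^+).$$
Also $c_0^-=0$, $c_{N-1}^+=1$ and $c_{n+1}^-=c_n^+-2\tau$. Summing over $n$ and using Cauchy–Schwarz gives $1\le4N\tau+4\sqrt{N\tau}$. The claim follows. ∎

**Part (a).** Put $\varepsilon_i=\sigma_i^2/\bar\sigma^2$. Parametrize the first segment by $\eta=(1-a(1-\varepsilon_0),\,a\varepsilon_1)$ for $a\in[0,1]$. The potential $V=\eta_0V_0+\eta_1V_1$ satisfies $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$, where
$$\alpha=\frac{\eta_0}{\sigma_0^2}+\frac{\eta_1}{\sigma_1^2}\ge\frac{\eta_0}{\sigma_0^2}\ge\frac1{\bar\sigma^2}.$$

Since $|\mu_1-\mu_0|\le\bar\sigma\sqrt d$, we have $|\nabla V(\mu_0)|\le\kappa\sqrt d/\bar\sigma\le\kappa\sqrt{d\alpha}$. The minimizer $x_*$ of $V$ is therefore within $\kappa\sqrt{d/\alpha}$ of $\mu_0$. For $X$ with density proportional to $e^{-V}$, integration by parts gives $\mathbb E|X-x_*|^2\le d/\alpha$. Hence
$$\|X-\mu_0\|_{L^2}\le2\kappa\sqrt{d/\alpha},\qquad\|X-\mu_1\|_{L^2}\le3\kappa\bar\sigma\sqrt d.$$
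The Poincaré inequality $\operatorname{Var}V_i\le\alpha^{-1}\mathbb E|\nabla V_i|^2$ now yields
$$\operatorname{sd}(V_0)\le2\kappa^2\sqrt d/\eta_0,\qquad\varepsilon_1\operatorname{sd}(V_1)\le3\kappa^2\sqrt d.$$

The $L^1$ speed of the path is at most $\operatorname{sd}(\partial_aV)$. The first segment therefore has $L^1$ arc length at most $\kappa^2\sqrt d\,(2\log(1/\varepsilon_0)+3)$. The second segment is symmetric, and $\log(1/\varepsilon_0)+\log(1/\varepsilon_1)=2\rho$. The total arc length is at most
$$\kappa^2\sqrt d\,(4\rho+6)\le13\kappa^2\sqrt d\,\rho.$$

Cut the path into $N=\lceil26\kappa^2\sqrt d\,\rho\rceil$ pieces of equal arc length. Neighbouring densities are then within $\frac14$ in total variation, so
$$\mathbb E\alpha_n=1-\mathrm{TV}(p_n\otimes p_{n+1},\,p_{n+1}\otimes p_n)\ge\tfrac12.$$
By (R3) and positivity, $k_n=\lceil C\kappa d\rceil$ steps satisfy the other hypothesis of Lemma 6. The cost is at most $C\kappa dN^2\le C\kappa^5d^2\rho^2$.

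**Part (b).** The Hessian bounds give $\pi_i\le\kappa^{d/2}\mathcal N(\mu_i,\sigma_i^2I)$. By Lemma 1(b), $\pi_i\le e^Aq_{\mu_i,\sigma_i}$ with $A=\log2+\frac d2\log\kappa$. Take $q=q_{\mu_0,\sigma_0}$. For $r\geq0$, Lemma 1(c) gives
$$\pi_1\big(\log(\pi_1/q)\le r\big)\le\int\pi_1\wedge e^rq\le2e^{r+A}(8e^{-\rho/2})^d.\tag{11}$$
Let $r=d\rho/8$. When $\rho\ge C(1+\log\kappa)$, the right side is at most $e^{-2r}<r^{-2}$, and $r\ge16A$. Thus $D\ge r$ and $D-8A\ge r/2$. Theorem 1 completes the proof. ∎

## H Proofs of Propositions 1 and 2

**Proposition 1.** On the linear path, every $p_n$ is Gaussian with covariance $\sigma^2I$. Let $f$ be the coordinate of $(x-\mu_0)/\sigma$ in the direction of $\mu_1-\mu_0$, truncated to $[z/3,2z/3]$. Positivity gives $\mathcal E_{p_n,K_n}(f)\le\operatorname{Var}_{p_n}f\le1$. By Lemma 2,
$$\tau\le288k/z^2+2e^{-z^2/18}\le CW/z^2.$$
This proves the first claim.

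The second claim is Theorem 2 with $\kappa=1$ and $\rho=\log(2+z^2/d)$.

For the third, $\rho=\log402$ and $8e^{-\rho/2}<0.4$. Equation (11) with $r=d/2$ shows that $D\ge d/2$ for all large $d$. Theorem 1 and $\mathcal C^\star\ge1$ give the lower bound. Theorem 2(a) gives the upper bound. ∎

**Proposition 2.** Denote the two components by $\gamma_\pm$, and let $\rho=\log(2+z^2/d)$. By symmetry, assume that the mean of $\pi_0$ is at distance at least $z/2$ from $\frac z2e_1$. The separation (3) between $\gamma_+$ and $\pi_0$ is then at least $\rho/2$, whatever the scale of $\pi_0$. The separation between $\gamma_+$ and $\gamma_-$ is $\rho$.

Let $q=q_{ze_1/2,\,1}$ and $r=d\rho/16$. For $\rho\ge C$, the argument for (11) gives
$$p\big(\log(p/q)\le r\big)\le e^{-r}\qquad\text{for }p\in\{\pi_0,\gamma_-\}.$$

Truncate $\log(\bar p/q)$ to $[r/2,\ r-\log6]$ and rescale it to $[0,1]$. Call the result $f$. Since $\bar p\ge\max(\pi_0,\gamma_-)/6$, we have $f=1$ with probability at least $1-e^{-r}$ under both $\pi_0$ and $\gamma_-$. Since $\gamma_+\le2q$, we have $f=0$ with probability at least $1-2e^{-r/2}$ under $\gamma_+$. Together with Lemma 3, this gives
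$$|\pi_1(\psi f)|\ge\tfrac14,\qquad\mathcal E(f)+\operatorname{Var}_{\pi_0}f\le CW/r^2.$$

Apply (4) to all local steps. Apply it also to the draws from $\pi_0$, whose kernel is reversible and positive semidefinite with Dirichlet form $\operatorname{Var}_{\pi_0}f$. Let $M_j$ and $M_j^*$ be the sums of all $\xi$ and all $\xi^*$ over the first $j$ scans.

The function $F_j=\sum_nf(X_j^n)$ is unchanged by permutations, so $F_j-F_0=M_j+M_j^*$. The centred variable $\psi(X_j^N)$ is orthogonal to both $M_T-M_j$ and $M_j^*$. Therefore, for $1\le j\le T$,
$$\mathbb E\big[\psi(X_j^N)(F_0+M_T)\big]=\mathbb E\big[\psi(X_j^N)F_j\big]=\pi_1(\psi f).$$
Summing over $j$ and applying Cauchy–Schwarz,
$$\frac{T^2}{16}\le\operatorname{Var}\Big(\sum_{j=1}^T\psi(X_j^N)\Big)\Big(N+1+\frac{CTW}{r^2}\Big).$$
Letting $T\to\infty$ proves the proposition. ∎
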